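# Adaptive Constraint Lifting Beyond Its Design Model: Invariance and a Sharp Convergence Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines which guarantees of the adaptive constraint-lifting controller of Portella Delgado and Goel depend on the model used to derive it. The plant is a second-order system with box constraints, known kinematics, and known control direction, and the controller is built from smooth functions. When the regressor is a positive multiple of the velocity, as for a DC motor, the true drift may be any bounded signal and the input gain any signal between two unknown positive bounds. For all initial estimates, the unmodified controller then keeps the box invariant, keeps the input bounded, and drives the velocity to zero. It reaches the set point for every asymptotically vanishing drift if and only if the initial estimate of the reciprocal input gain meets an explicit threshold that involves no unknown parameter. On the design model itself, with any regressor that vanishes at zero velocity, the set point is reached from every nonequilibrium initial condition if and only if the plant has no linear damping at any position. This corrects the original convergence theorem. With the original simulation settings, a sufficiently damped DC motor is proved to stop far from its target.

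**Keywords:** Adaptive control, State-constrained systems, Robustness, Spurious equilibria.

## I. Introduction

Adaptive controllers for state-constrained systems are usually certified on a model whose uncertainty consists of constant parameters multiplying known functions. Barrier Lyapunov functions [2], adaptive control barrier functions [3], and recent reach-stabilize designs [4] are analyzed in this way. Such a certificate says little when the model is wrong, and unmodified adaptation laws can lose stability under small perturbations [5], [6].

One response is to design for robustness from the outset. Funnel control confines an error and its derivative without a plant model, although fixed funnels do not give convergence [7]. Asymptotic convergence can be recovered with funnels that shrink to zero [8] or with discontinuous feedback [9]. Without state constraints, time-varying parameters and input gains can be handled by added nonlinear damping [10], and deadzone-adapted disturbance suppression gives practical regulation with bounded gains [11]. Each of these controllers contains terms introduced for robustness.

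The adaptive constraint-lifting controller of Portella Delgado and Goel [1] contains no such terms. It is a certainty-equivalence law that estimates a drift parameter and, as in [12], the reciprocal of the input gain. Its Lyapunov function is unusual, since it contains a sigmoid integral of the lifted velocity instead of the square of a backstepping error. It is observed in [1] that neither estimate need approach its true value. Limits of nonconvergent estimates have been studied for other adaptive stabilizers in [13], [14].

These features suggest the question answered here. *If the two estimates do not learn the plant, what do they do, and which guarantees need the model at all?* The answer rests on an identity that ties the estimates to the lifted tracking error and holds whatever the acceleration dynamics are. Above a threshold, the identity makes the controller a high-gain adaptive regulator. Below it, the gain estimate can decay to zero and leave the plant at rest away from the set point.

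The paper makes three contributions, all for second-order plants with known kinematics, known control direction, and smooth design data. The first two assume that the regressor is a positive multiple of the velocity.

First, invariance of the entire box, boundedness of the input, and decay of the velocity are proved for every bounded drift and every input gain between two positive bounds. None of these bounds is known to the controller.

Second, the worst-case terminal error is determined for every initial condition. This yields a necessary and sufficient initialization rule for vanishing drift. Under this rule, the state reaches the set point and the estimates converge for every drift bounded by a multiple of the speed, even in strongly coupled networks. Unlike [7]–[11], this combines state constraints and exact convergence in a smooth time-invariant law. Unlike in [11], however, persistent disturbances can make the estimates grow.

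Third, the design models on which the convergence claim of [1, Theorem 1] holds away from equilibria are classified completely. The claim fails on an open set whenever the plant has linear damping.

Section II describes the plants considered. Section III analyzes the closed loop and proves the main results. Section IV applies them to the DC motor, and Section V concludes.

## II. Problem Formulation

The *design model* of [1] is

$$\dot x_1=g_1(x_1)x_2, \tag{1}$$

$$\dot x_2=f_2(x)\Theta_1+g_2(x)u\,\Theta_2, \tag{2}$$

where $x=(x_1,x_2)\in\mathbb R^2$, $u\in\mathbb R$, the constants $\Theta_1$ and $\Theta_2\ne0$ are unknown, and $\sigma\triangleq\operatorname{sign}\Theta_2$ is known. The safe set is $\mathcal S\triangleq(-\bar x_1,\bar x_1)\times(-\bar x_2,\bar x_2)$, and the set point satisfies $|x_{1\rm d}|<\bar x_1$.

**Assumption 1.** The functions $g_1,g_2,f_2$ are smooth on a neighborhood of the closure $\overline{\mathcal S}$, the functions $g_1,g_2$ have no zeros on $\overline{\mathcal S}$, and $f_2(x_1,0)=0$. The constraint-lifting function $\phi:(-1,1)\to\mathbb R$ is a smooth bijection with $\phi(0)=0$, $\phi'>0$, and $\phi'(s)\to\infty$ as $|s|\to1$.

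Assumption 1 is in force throughout. It implies that $f_2(x)=\rho(x)\,x_2/\bar x_2$ for a smooth function $\rho$.

**Assumption 2.** There exists $m>0$ such that $\rho\ge m$ on $\mathcal S$.

In the *true plant*, (2) is replaced by

$$\dot x_2=\bar x_2\,d(t)+\sigma\,b(t)\,g_2(x)u. \tag{3}$$

The pair $(d,b)$ is *admissible* if both signals are measurable and, for some constants $D,b_0,b_1$,

$$|d(t)|\le D,\qquad 0<b_0\le b(t)\le b_1 .$$

Define $d_\infty\triangleq\lim_{t\to\infty}\operatorname{ess\,sup}_{s\ge t}|d(s)|$.

**Remark 1.** Consider a plant $\dot x_2=F(t,x)+G(t,x)u$ for which $F$ is bounded and $\sigma G/g_2$ lies between two positive constants on $[0,\infty)\times\mathcal S$. Each of its solutions in $\mathcal S$ solves (3) for an admissible pair. In particular, (2) corresponds to

$$d=\theta f_2(x),\qquad b=|\Theta_2|,\qquad \theta\triangleq\Theta_1/\bar x_2 .$$

**Remark 2.** Since $f_2$ does not appear in (3), Assumption 2 restricts only the controller. It holds for the DC motor controller of [1], where $f_2=x_2$, $g_1=g_2=1$, and $\phi=\operatorname{artanh}$.

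## III. Constraint-Lifting Closed Loop

This section derives two identities for the closed loop and uses them to study invariance and convergence. Differential relations hold almost everywhere, and $s^\pm\triangleq\max\{\pm s,0\}$.

Define $z_1\triangleq\bar x_1\phi(x_1/\bar x_1)$, $z_{1\rm d}\triangleq\bar x_1\phi(x_{1\rm d}/\bar x_1)$, and

$$e\triangleq z_1-z_{1\rm d},\qquad w\triangleq x_2/\bar x_2,\qquad \Phi\triangleq\bar x_2\,g_1(x_1)\,\phi'(x_1/\bar x_1).$$

Below, $\Phi$ is regarded as a function of $e$, and $\rho$ as a function of $(e,w)$. Note that $\phi'\ge\phi_0$ and $|\Phi|\ge\Phi_0$ for some $\phi_0,\Phi_0>0$. For gains $k,\gamma,\alpha>0$, define

$$h\triangleq\hat\Theta_1\rho w+\frac{\Phi\,(e+k\Phi w)}{\phi'(w)} . \tag{4}$$

The controller synthesized in [1, Section III-A], with $k=k_2=k_1^{-1}$, is

$$u=-\frac{\bar x_2\hat p_2h}{g_2},\qquad \dot{\hat p}_2=\gamma\sigma w\phi'(w)h,\qquad \dot{\hat\Theta}_1=\alpha w\phi'(w)f_2 . \tag{5}$$

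With $q\triangleq\sigma\hat p_2$ and $\eta\triangleq\hat\Theta_1$, the closed loop (1), (3), (5) is

$$\dot e=\Phi w,\qquad \dot w=d-bqh,\qquad \dot q=\gamma w\phi'(w)h,\qquad \dot\eta=\alpha\rho w^2\phi'(w). \tag{6}$$

Its state space is $\mathcal X\triangleq\mathbb R\times(-1,1)\times\mathbb R^2$, which corresponds to $x\in\mathcal S$ and arbitrary estimates. All solutions are taken to be maximal.

Next, define

$$U(w)\triangleq\int_0^w s\phi'(s)\,{\rm d}s,\qquad c\triangleq\frac q\gamma-\frac{e^2}{2},\qquad J\triangleq c-\frac{\eta^2}{2\alpha}.$$

The function $U$ is the sigmoid integral used in [1]. It is positive definite and tends to infinity as $|w|\to1$. Finally, define the *initialization margin*

$$\mu\triangleq\frac{\sigma\hat p_2(0)}{\gamma}-\frac{e(0)^2}{2}-\frac{(\hat\Theta_1(0)^-)^2}{2\alpha}=J(0)+\frac{(\eta(0)^+)^2}{2\alpha}. \tag{7}$$

**Proposition III.1.** Every solution of (6) satisfies

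$$\dot J=k\Phi^2w^2, \tag{8}$$

$$\dot U=w\phi'(w)\,d-\frac b\gamma\,q\dot q. \tag{9}$$

If Assumption 2 holds, then $\eta$ is nondecreasing and

$$q\ge\gamma\left(\mu+\tfrac12e^2\right). \tag{10}$$

*Proof.* It follows from (4) and (6) that

$$\dot q/\gamma=\eta\rho w^2\phi'(w)+e\Phi w+k\Phi^2w^2=\eta\dot\eta/\alpha+e\dot e+k\Phi^2w^2,$$

which is (8). Multiplying the equation for $\dot w$ by $w\phi'(w)$ yields (9). Under Assumption 2, $\dot\eta\ge0$, and thus $\eta^2\ge(\eta(0)^+)^2$. Since $J\ge J(0)$, it follows that $c\ge\mu$, which is (10). ∎

**Remark 3.** Neither $d$ nor $b$ appears in (8). For constant $b$, (9) shows that the controller can increase $U$ only by drawing on the reserve $bq^2/(2\gamma)$. The gain estimate therefore acts like an energy tank in passivity-based control [15], and damping can drain it.

### A. Invariance Analysis

In this subsection, $C$ denotes constants that depend only on the controller, the initial condition, and $D,b_0,b_1$.

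**Proposition III.2.** [**Position bound.**] Consider (6) with an admissible pair, and let Assumption 2 hold. Then, $|e|\le C$ on the interval of existence.

*Proof.* Choose $R>|e(0)|$ such that

$$\gamma\left(J(0)+R^2/2\right)\ge1,\qquad b_0\Phi_0R>D\phi'(0).$$

By (8), $q\ge1$ whenever $|e|\ge R$. It suffices to bound $|e(t_2)|$ at times $t_2$ such that $|e(t_2)|=\max_{[0,t_2]}|e|>R+1$. Let $t_0$ be the last time before $t_2$ at which $|e|=R$. On $[t_0,t_2]$, define $y\triangleq\operatorname{sign}(\Phi e)\,w$. Then,

$$\frac{\rm d}{{\rm d}t}|e|=|\Phi|y,\qquad \dot y\le D-bq\left(\eta\rho y+\frac{|\Phi e|+k\Phi^2y}{\phi'(w)}\right). \tag{11}$$

*Step 1: the motion is outward.* By (11) and the choice of $R$, $y$ is strictly decreasing near each of its zeros. If $y(t)\le0$ for some $t\in[t_0,t_2)$, then $y<0$ on $(t,t_2]$, contradicting the maximality of $|e(t_2)|$. Hence, $y>0$ on $[t_0,t_2)$.

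*Step 2: the speed is at some time away from its limit.* Define $\tau$ by $2\tau\max_{|e|\le R+1}|\Phi|=1$. Then, $|e|\le R+1$ on $[t_0,t_0+2\tau]$, and $t_0+2\tau<t_2$. Choose $N>0$ such that

$$\tfrac12b_0m\,\big(\eta(0)+\alpha mN\tau\big)>D+1/\tau,$$

and choose $w_*\in(\frac12,1)$ such that $s^2\phi'(s)\ge N$ for $|s|\ge w_*$.

Suppose that $y>w_*$ throughout $[t_0,t_0+2\tau]$. On the second half of this interval, $\eta\ge\eta(0)+\alpha mN\tau$, and thus (11) gives $\dot y<-1/\tau$. This is impossible since $0<y<1$. Therefore, there exists $t_1\in[t_0,t_2)$ with $|e(t_1)|\le R+1$ and $|w(t_1)|\le w_*$.

*Step 3: the remaining excursion is bounded.* Write $q=\gamma(r+n)$, where

$$r\triangleq J+\frac{e^2}2+\frac{(\eta^+)^2}{2\alpha},\qquad n\triangleq\frac{(\eta^-)^2}{2\alpha}.$$

On $[t_1,t_2]$, each term of $r$ is nondecreasing, $r\ge1/\gamma$, and $n\le n(0)$ is nonincreasing. Let $r_2\triangleq r(t_2)$ and $\Delta\triangleq r_2-r(t_1)$. The increments of $|e|$ and $\eta$ on this interval are at most $\sqrt{2\Delta}$ and $\eta(0)^-+\sqrt{2\alpha\Delta}$, respectively.

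Treating $|w|\le\frac12$ and $|w|>\frac12$ separately shows that $|w|\phi'(w)\le C(|\dot e|+\dot\eta)$. It thus follows from (9) that

$$\dot U\le C(|\dot e|+\dot\eta)-\gamma b_0r\dot r+\gamma b_1\big(r_2+n(0)\big)|\dot n|.$$

Integrate this inequality, using $U\ge0$, $U(w(t_1))\le C$, and $r_2^2-r(t_1)^2\ge r_2\Delta$. The result is

$$r_2\Delta\le C\big(1+\sqrt\Delta+r_2\big).$$

Dividing by $r_2\ge1/\gamma$ yields $\Delta\le C$. Finally, $e(t_2)^2\le(R+1)^2+2\Delta$. ∎

**Proposition III.3.** [**Velocity bound.**] Under the hypotheses of Proposition III.2, $U(w)\le C$, $0\le\dot J\le C\dot\eta$, and the solution exists for all $t\ge0$.

*Proof.* By Proposition III.2, $\Phi$ is bounded. Since $\dot\eta\ge\alpha m\phi_0w^2$, (8) implies $\dot J\le C\dot\eta$. Let $K$ bound $|\Phi e|/\phi_0$. Whenever $q,\eta\ge0$ and $w\ne0$,

$$\frac{\rm d}{{\rm d}t}|w|\le D-bq\,\big(m\eta|w|-K\big). \tag{12}$$

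Choose $\eta_*>|\eta(0)|$ such that $\gamma(J(0)+\eta_*^2/(2\alpha))\ge1$ and $b_0(m\eta_*/2-K)>D$.

While $\eta\le\eta_*$, the signals $J,q,h$ are bounded, and hence $|\dot w|\le C$. For $|w|\ge\frac12$, this gives $\dot U=w\phi'(w)\dot w\le C\dot\eta$. Thus, $U\le C$ during this phase.

Once $\eta\ge\eta_*$, it holds that $q\ge1$, and (12) shows that $|w|$ decreases whenever $|w|\ge\frac12$. Hence, $U\le C$ throughout. Consequently, $\dot\eta$ and $\dot J$ are bounded, and the solution remains in a compact subset of $\mathcal X$ on each bounded time interval. ∎

### B. Stability Analysis

As is customary in high-gain adaptive control [16], bounded and unbounded gains are treated separately. The first case does not need Assumption 2.

**Proposition III.4.** [**Bounded estimates.**] Consider (6) with an admissible pair, and suppose that the solution remains in a compact subset of $\mathcal X$. Then, $w\in L^2$, $w\to0$, and

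$$\limsup_{t\to\infty}\,b_0|q\Phi e|\le\phi'(0)\,d_\infty . \tag{13}$$

If $d_\infty=0$, then the solution converges, and its limit satisfies $q_\infty e_\infty=0$.

*Proof.* Since $J$ is bounded, (8) implies that $J$ converges and $w\in L^2$. Since $\dot w$ is bounded, $w\to0$. Furthermore, $\dot\eta=O(w^2)$, so $\eta$ and $c$ converge.

Define $Q\triangleq q\Phi e/\phi'(0)$. Then, $\dot w=d-bQ+O(w)$ and $\dot Q=O(w)$. Integrating over $[t,t+1]$ yields

$$Q(t)\int_t^{t+1}b(s)\,{\rm d}s=\int_t^{t+1}d(s)\,{\rm d}s+o(1), \tag{14}$$

which implies (13). If $d_\infty=0$, then every limit point of $e$ solves $e(c_\infty+e^2/2)=0$. The set of limit points is connected and finite, so $e$ converges. Hence, so does $q=\gamma(c+e^2/2)$. ∎

**Proposition III.5.** [**Unbounded estimates.**] Under the hypotheses of Proposition III.2, suppose that $\eta\to\infty$. Then, as $t\to\infty$,

$$\frac q{\eta^2}\to\frac\gamma{2\alpha},\qquad qh=O(1),\qquad e=O(\eta^{-2}),\qquad w=O(\eta^{-3}),\qquad \eta=O(t^{1/7}).$$

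Furthermore, for each $\varepsilon>0$, there exists $C_\varepsilon$ such that, for all $t\ge0$,

$$\int_0^tw^2\le C_\varepsilon+\varepsilon\int_0^td^2 . \tag{15}$$

*Proof.* All estimates below are for large $t$. By Propositions III.2 and III.3, $(e,w)$ lies in a compact subset of $\mathbb R\times(-1,1)$, $\dot\eta=O(w^2)$, and $J=O(\eta)$. This gives the limit of $q/\eta^2$.

By (12), $\eta|w|$ decreases whenever $m\eta|w|\ge K+1$. Hence, $w=O(1/\eta)$ and $h=O(1)$. Regarded as a function of $(e,w,\eta)$, $h$ therefore has partial derivatives $h_w=\eta\rho+O(1)$, $h_e=O(1)$, and $h_\eta=\rho w$. Thus,

$$\dot h=h_w\,(d-bqh)+O(w). \tag{16}$$

Since $\dot q=O(w)$, the signal $Y\triangleq qh$ satisfies

$$\dot Y=qh_w\big(d-bY+o(1)\big).$$

Consequently, $|Y|$ decreases whenever $|Y|\ge(D+1)/b_0$. Hence, $Y$ is bounded and $h=O(\eta^{-2})$.

Next, write (4) as

$$\phi'(w)h=\Phi e+Aw,\qquad A\triangleq\eta\rho\phi'(w)+k\Phi^2, \tag{17}$$

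and note that $A/\eta$ lies between two positive constants. Since $\dot\eta\to0$, the signal $Z\triangleq\eta^2e$ satisfies

$$\dot Z=-\frac{\Phi^2}{A}\left(Z-\frac{\eta^2\phi'(w)h}{\Phi}\right)+\frac{2\dot\eta}{\eta}Z=-\frac{\Phi^2}{A}\Big((1+o(1))Z+O(1)\Big).$$

Hence, $Z$ is bounded. It follows from (17) that $w=O(\eta^{-3})$. Thus, $\eta^6\dot\eta=O(1)$ and $\eta=O(t^{1/7})$.

Finally, let $W\triangleq(e^2+h^2)/2$. By (16), (17), and Young's inequality,

$$\begin{aligned}\dot W&=-Aw^2-bqh_wh^2+h_whd+O(|hw|)\\&\le-(A-1)w^2-\left(\tfrac12bqh_w-C\right)h^2+\frac{h_w}{2b_0q}\,d^2 .\end{aligned}$$

Since $A\to\infty$, $qh_w\to\infty$, and $h_w/q\to0$, eventually $\dot W\le-w^2+\varepsilon d^2$. Integration yields (15). ∎

To state the resulting error bound, define

$$\Gamma(e)\triangleq\frac{\gamma b_0}{\phi'(0)}\,|\Phi(e)\,e|\left(\mu+\frac{e^2}{2}\right).$$

**Theorem 1.** Consider the plant (1), (3) with an admissible pair and the controller (5). Let Assumptions 1 and 2 hold, let $x(0)\in\mathcal S$, and let the initial estimates be arbitrary. Then:

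1. The solution exists for all $t\ge0$, and $x(t)$ remains in a compact subset of $\mathcal S$ that depends only on the controller, the initial condition, and $D,b_0,b_1$.
2. The input is bounded, and $x_2(t)\to0$.
3. The lifted error satisfies $\limsup_{t\to\infty}\Gamma(e(t))\le d_\infty$.
4. The estimates satisfy $\hat\Theta_1=O(t^{1/7})$ and $\hat p_2=O(t^{2/7})$. If either is unbounded, then $x_1(t)\to x_{1\rm d}$.
5. If $|d(t)|\le L|x_2(t)|$ for some $L$ and all $t$, then the state and both estimates converge to finite limits, and $u(t)\to0$. If also $\mu\ge0$, then $x_1(t)\to x_{1\rm d}$.

*Proof.* Statement 1 follows from Propositions III.2 and III.3.

If $\eta$ is bounded, then so are $J$ and $q$, and statements 2–4 follow from Proposition III.4 and (10). Otherwise, $\eta\to\infty$, and they follow from Proposition III.5, since $u=-\sigma\bar x_2qh/g_2$ and $\Gamma(0)=0$.

For statement 5, suppose that $\eta\to\infty$. Then, (15) with small $\varepsilon$ gives $w\in L^2$. Since $\dot\eta=O(w^2)$, this is a contradiction. Hence, Proposition III.4 applies with $d_\infty=0$. The solution converges with $q_\infty e_\infty=0$, and thus $u\to0$. If $\mu\ge0$, then (10) forces $e_\infty=0$. ∎

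**Corollary 1.** Consider finitely many coupled systems

$$\dot x_1^i=g_1^i(x_1^i)x_2^i,\qquad \dot x_2^i=F^i(t,x)+G^i(t,x)u^i,$$

where $x$ is the joint state and $F^i,G^i$ are measurable in $t$ and continuous in $x$. Let each system start in its safe set and use its own controller (5), with Assumptions 1 and 2 and $\mu^i\ge0$. On the product of the safe sets, suppose that $|F^i|\le L\sum_j|x_2^j|$ and that $\sigma^iG^i/g_2^i$ lies between two positive constants. Then, whatever the value of $L$, every system remains safe and converges to its set point, and all estimates converge.

*Proof.* By Remark 1, statements 1–4 of Theorem 1 apply to each system. All velocities thus tend to zero, and $d^i_\infty=0$.

Let $I$ be the set of indices for which $\eta^i\to\infty$. By Proposition III.4, $w^j\in L^2$ for $j\notin I$. Summing (15) over $I$ with small $\varepsilon$ then gives $w^i\in L^2$ for $i\in I$. This would make $\eta^i$ bounded, so $I$ is empty. Proposition III.4 and (10) complete the proof. ∎

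The idea of dominating unknown couplings with local adaptive gains goes back at least to [17], in the unconstrained setting.

**Remark 4.** The estimates can diverge. Let $b$ be constant, and let $d=d_0+\varepsilon\sin t$ with $\varepsilon\ne0$. Then, (14) is incompatible with $\dot Q\to0$, so $\eta\to\infty$. By Theorem 1, this disturbance is rejected asymptotically with a bounded input.

### C. Convergence Threshold

A solution is said to *stall* if it converges to a point with $q=0$ and $e\ne0$. For the design model (2), define $E\triangleq U+bq^2/(2\gamma)$. It follows from (9) that

$$\dot E=\theta\rho w^2\phi'(w)=\frac\theta\alpha\,\dot\eta . \tag{18}$$

If $\Theta_1<0$ and Assumption 2 holds, then $E$ is nonincreasing, and

$$q^2\le\frac{2\gamma E(0)}{b},\qquad \alpha m\phi_0\int_0^tw^2\le\eta(t)-\eta(0)\le\frac{\alpha E(0)}{|\theta|}. \tag{19}$$

The next result shows that the error bound of Theorem 1 is sharp for every initial condition.

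**Theorem 2.** Let Assumptions 1 and 2 hold, and fix an initial condition in $\mathcal X$.

1. Let $b_0>0$, $\delta\ge0$, and $e^*\ne0$ satisfy $\Gamma(e^*)<\delta$. Then, $e(t)\to e^*$ for some admissible pair with $b\equiv b_0$ and $d_\infty\le\delta$.
2. The supremum of $\limsup_{t\to\infty}|e(t)|$ over all admissible pairs with $d_\infty=0$ equals $\sqrt{2\mu^-}$. In particular, $x_1(t)\to x_{1\rm d}$ for all such pairs if and only if

$$\sigma\hat p_2(0)\ge\frac\gamma2\left(e(0)^2+\frac{(\hat\Theta_1(0)^-)^2}{\alpha}\right). \tag{20}$$

3. Suppose that $\hat\Theta_1(0)\ge0$, $e(0)\ne0$, and (20) fails. Then, for each $\Theta_2$ with sign $\sigma$, the design model (1), (2) stalls for all sufficiently negative $\Theta_1$, and $|e_\infty|\to\sqrt{2\mu^-}$ as $\Theta_1\to-\infty$.

*Proof.* For statement 1, let $c^*=-(e^*)^2/2$ if this number exceeds $\mu$, and otherwise let $c^*$ be slightly larger than $\mu$. In both cases, $c^*>\mu$, and

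$$d^*\triangleq\frac{\gamma b_0}{\phi'(0)}\,\Phi(e^*)e^*\left(c^*+\frac{(e^*)^2}2\right)$$

satisfies $|d^*|\le\delta$. Appendix I constructs a bounded $d$ that steers $(e,w,c)$ to $(e^*,0,c^*)$ in finite time. With $d\equiv d^*$ thereafter, the state reached is an equilibrium.

For statement 2, Theorem 1 shows that every limit point of $e$ satisfies $\Gamma(e)\le0$, that is, $e^2\le2\mu^-$. Conversely, statement 1 with $\delta=0$ attains every $e^*$ with $0<(e^*)^2<2\mu^-$. Note that (20) is the condition $\mu\ge0$.

For statement 3, note that $c(0)=\mu<0$. For $\theta\le-1$, the bounds (19), $U\le E(0)$, and $e^2/2\le q/\gamma-J(0)$ confine the solution to a compact set independent of $\theta$. By Proposition III.4, it converges with $q_\infty e_\infty=0$. Below, $o(1)$ refers to $\theta\to-\infty$. It follows from (8) and (19) that $c_\infty=\mu+o(1)$.

Let $t_\theta\triangleq|\theta|^{-1/2}$. Since $\frac{\rm d}{{\rm d}t}|w|\le-m|\theta||w|+C$ and $|\dot q|\le C$, with $C$ independent of $\theta$,

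$$\sup_{t\ge t_\theta}U(w(t))=o(1),\qquad q(t_\theta)=\gamma\mu+\tfrac\gamma2e(0)^2+o(1). \tag{21}$$

Suppose that $e_\infty=0$ along a sequence $\theta\to-\infty$. Then, $q_\infty=\gamma\mu+o(1)$. Since $E$ is nonincreasing, $q(t)^2\ge q_\infty^2-o(1)$ uniformly for $t\ge t_\theta$. Thus, $q$ is negative on $[t_\theta,\infty)$, and $q(t_\theta)\le\gamma\mu+o(1)$. This contradicts (21). Therefore, for large $|\theta|$, $q_\infty=0$ and $e_\infty^2=-2c_\infty=-2\mu+o(1)$. ∎

**Remark 5.** Condition (20) holds automatically if (5) is implemented with $J$ as a controller state, that is,

$$\dot J=k\Phi^2w^2,\qquad J(0)=0,\qquad \hat p_2=\sigma\gamma\left(J+\frac{e^2}2+\frac{\hat\Theta_1^2}{2\alpha}\right).$$

In contrast, the following corollary shows that no fixed value of $\hat p_2(0)$ serves all set points, even for a single damped plant.

**Corollary 2.** Consider (1), (2), (5) under Assumptions 1 and 2, with $\Theta_1<0$. Fix the gains, $x(0)\in\mathcal S$, and the initial estimates. Then, as $|x_{1\rm d}|\to\bar x_1$,

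$$\sup_{t\ge0}|x_1(t)-x_1(0)|=O\big(1/|z_{1\rm d}|\big).$$

In particular, the solution stalls for every set point sufficiently close to the boundary.

*Proof.* The bounds (19) do not depend on $x_{1\rm d}$. While $|z_1-z_1(0)|\le1$, $\Phi$ is also bounded independently of $x_{1\rm d}$. During this time, (8) and (19) give $|e^2-e(0)^2|\le C$. For $|e(0)|>\max\{1,C\}$, it follows that

$$|z_1-z_1(0)|=\frac{|e^2-e(0)^2|}{|e+e(0)|}\le\frac C{|e(0)|}<1 .$$

By continuity, this bound holds for all $t\ge0$. Since $x_1$ is a Lipschitz function of $z_1$, the estimate follows. Proposition III.4 then shows that the solution stalls. ∎

The final result classifies the design models without using Assumption 2. Define

$$a(x_1)\triangleq\Theta_1\,\partial_{x_2}f_2(x_1,0)=\theta\rho(x_1,0).$$

The plant has *linear damping* at $x_1$ if $a(x_1)<0$.

**Theorem 3.** Consider (1), (2), (5) under Assumption 1. Then, every solution starting in $\mathcal X$ remains safe and converges to an equilibrium. Furthermore:

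1. If $a\ge0$ on $(-\bar x_1,\bar x_1)$, then $x_1(t)\to x_{1\rm d}$ whenever $(x_2(0),\hat p_2(0))\ne(0,0)$.
2. If $a<0$ at some point, then the solution stalls for a nonempty open set of initial conditions.

*Proof.* By (8) and (18), the function

$$E-\frac{\theta\eta}\alpha-J=U+\frac{bq^2-2q}{2\gamma}+\frac{e^2}2+\frac{\eta^2-2\theta\eta}{2\alpha}$$

is nonincreasing. Up to a constant and the scaling of $\Theta_1$, it is the Lyapunov function of [1]. Its sublevel sets are compact in $\mathcal X$. Proposition III.4 gives $w\to0$, hence $d_\infty=0$, and hence convergence to a point with $w=0$ and $qe=0$. Statement 1 is proved in Appendix II.

For statement 2, choose $e^*\ne0$ at which $a<0$, and choose any $\eta^*$. The vector $\xi\triangleq(w,q)$ satisfies

$$\dot\xi=\begin{bmatrix}\theta\rho&-bh\\ \gamma\phi'(w)h&0\end{bmatrix}\xi .$$

At $(e^*,0,0,\eta^*)$, this matrix has negative trace and positive determinant. A quadratic Lyapunov function for it shows that $|\xi(t)|\le C\exp(-\kappa t)|\xi(0)|$, with $\kappa>0$, while the state remains in a small ball about this point. In this ball, $|\dot e|+|\dot\eta|\le C|\xi|$, so $(e,\eta)$ moves by at most $C|\xi(0)|$. Every solution starting sufficiently near the center thus remains in the ball and converges with $q_\infty=0$ and $e_\infty\ne0$. ∎

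**Remark 6.** The proof of [1, Theorem 1] establishes convergence to the set where $x_2=u=0$ and infers that $e\to0$. When $x_2=0$, however, $u$ is a nonzero multiple of $\hat p_2e$, so this set also contains the branch $\hat p_2=0$. Theorem 3 shows that the precaution $\hat p_2(0)\ne0$ taken in [1] is sufficient exactly for plants without linear damping. For example, it suffices for cubic friction and fails for arbitrarily weak viscous friction.

## IV. Numerical Example

This section considers the DC motor controller (5) with the simulation settings of [1]:

$$\mathcal S=(-2,2)\times(-1,1),\qquad \phi=\operatorname{artanh},\qquad k=\gamma=\alpha=1,$$

$$x(0)=(0,0.9),\qquad \hat p_2(0)=1,\qquad \hat\Theta_1(0)=0,\qquad x_{1\rm d}=-1.9 .$$

The conclusions follow from the preceding inequalities and involve no simulation. Here, $e(0)=\ln39$, and the threshold (20) is $(\ln39)^2/2\approx6.711$. The initial estimate is thus below the threshold.

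The motor parameters are not reported in [1]. Consider any motor with $\Theta_2\ge1$ and $\Theta_1\le-4\Theta_2$. Since

$$E(0)=-\tfrac12\ln0.19+\tfrac12\Theta_2<\tfrac43\Theta_2,$$

it follows from (19) that $|q|<1.64$ and $\int_0^tw^2\le\eta\le\frac13$. While $|x_1|\le1$, it holds that $\Phi\le\frac43$, and thus (8) gives

$$\frac{|e^2-e(0)^2|}2\le|q-1|+\int_0^t\Phi^2w^2+\frac{\eta^2}2<2.64+\frac{16}{27}+\frac1{18}<3.3 .$$

At $x_1=-1$ and $x_1=1$, the error equals $\ln13$ and $\ln117$, respectively, and the left side exceeds $3.4$ in both cases. Therefore, $|x_1(t)|<1$ for all $t\ge0$. The motor stalls and never comes within $0.9$ of its set point.

If only the initial estimate is changed, to $\hat p_2(0)=7$, then $\mu>0$. By Theorem 1, the same controller then converges safely to the set point for every $\Theta_1$ and every $\Theta_2>0$. This remains true if both parameters vary measurably in time, provided that they are bounded and $\Theta_2$ is bounded away from zero.

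## V. Conclusions

This paper showed that the two estimates of the adaptive constraint-lifting controller are tied to the tracking error by an identity that does not involve the acceleration dynamics. For regressors that are positive multiples of the velocity, safety holds for every bounded drift and every input gain between two positive bounds. Convergence for all vanishing drifts holds exactly under the initialization rule (20). On smooth design models, linear damping is the only cause of stall from a nonequilibrium initial condition.

The results assume second-order dynamics, a known control direction, exact measurements, and an unsaturated input. Whether the safety result extends to regressors that violate Assumption 2 is not settled here.

## Appendix I. Steering to a Prescribed Rest Point

This appendix shows that, under Assumption 2 and with $b\equiv b_0$, a bounded $d$ steers $(e,w,c)$ to any $(e^*,0,c^*)$ with $c^*>\mu$.

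Let $w:[0,T]\to(-1,1)$ be a Lipschitz function with the given initial value, along which $|x_1|<\bar x_1$. It determines $e,q,\eta$ through (6), and it is produced by the bounded signal $d=\dot w+b_0qh$. It thus suffices to construct $w$, which is done in three stages.

First, bring the plant to rest. If $\eta(0)\ge0$, ramp $w$ linearly to zero. If $\eta(0)<0$, ramp $w$ to a value $w_1$ near $1$, hold it until $\eta=0$, and ramp it to zero. The holding time is at most $|\eta(0)|/(\alpha mw_1^2\phi'(w_1))$, which tends to zero as $w_1\to1$. Choosing $w_1$ first and then shortening the ramps leaves $(x_1,J,\eta)$ arbitrarily close to $(x_1(0),J(0),\eta(0)^+)$. By (7), this stage can end with $c<c^*$.

Second, move $e$ to $e^*$ along a smooth rest-to-rest profile slowed by a factor $N$. Then, $w=\dot e/\Phi=O(1/N)$ and $\int w^2=O(1/N)$. Hence, $J$ and $\eta$ change by $O(1/N)$, and $c<c^*$ still holds for large $N$.

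Third, restart the clock and let $e=e^*+\varepsilon(1-\cos t)$ for $\ell$ periods. Here, $0\le\varepsilon\le\varepsilon_0$, and $\varepsilon_0>0$ is small enough that $|w|<1$. By (8), $J$ increases by $\pi k\ell\varepsilon^2$. Since $c\ge J$, the integer $\ell$ can be chosen so that the final value of $c$ exceeds $c^*$ for $\varepsilon=\varepsilon_0$. This final value is continuous in $\varepsilon$ and is less than $c^*$ for $\varepsilon=0$. It therefore equals $c^*$ for some $\varepsilon$. ∎

## Appendix II. Absence of Stall Without Linear Damping

This appendix proves statement 1 of Theorem 3. The cubic correction used below is the standard normal-form device for a weak focus [18].

Suppose that $a\ge0$, $E(0)>0$, and $e_\infty\ne0$. Then, $q\to0$ and $E\to0$. The set $E=0$ consists of equilibria, so uniqueness of solutions gives $E(t)>0$ for all $t$. For large $t$, $E$ is comparable to $w^2+q^2$.

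Define $\lambda\triangleq\gamma\Phi e$ and the constant $\beta\triangleq b/(\gamma\phi'(0))$. Note that $\lambda$ has a nonzero limit. It follows from (6) that

$$\dot w=aw-\beta\lambda q+O(E),\qquad \dot q=\lambda w+O(E). \tag{22}$$

Hence,

$$\frac{\rm d}{{\rm d}t}(wq)=\lambda w^2+awq-\beta\lambda q^2+O(E^{3/2}).$$

By Young's inequality, for large $t$,

$$\operatorname{sign}(\lambda)\frac{\rm d}{{\rm d}t}(wq)\le Cw^2-\tfrac12\beta|\lambda|q^2 .$$

Since $w\in L^2$ and $wq$ is bounded, it follows that $q\in L^2$. Thus, $E\in L^1$.

Next, expanding (18) in $w$ gives

$$\dot E=\phi'(0)\,aw^2+a_3w^3+O(w^4),$$

where $a_3$ is a smooth function of $e$. Define $P\triangleq w^2q+\frac23\beta q^3$. By (22),

$$\dot P=2wq(aw-\beta\lambda q)+(w^2+2\beta q^2)\lambda w+O(E^2)=\lambda w^3+2aqw^2+O(E^2).$$

Let $\tilde E\triangleq E-(a_3/\lambda)P$, so that $\tilde E/E\to1$. Since $\frac{\rm d}{{\rm d}t}(a_3/\lambda)=O(w)$,

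$$\dot{\tilde E}=aw^2\left(\phi'(0)-\frac{2a_3q}{\lambda}\right)+O(E^2).$$

The first term is nonnegative for large $t$, and thus $\frac{\rm d}{{\rm d}t}\ln\tilde E\ge-CE$. Since $E\in L^1$, $\ln\tilde E$ is bounded below. This contradicts $E\to0$. ∎
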